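# THE COST OF INFINITE ACTIVITY IN THE ITERATIVE OPTIMAL STOPPING METHOD: LOWER AND UPPER BOUNDS FOR LÉVY PROCESSES WITH LIPSCHITZ REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative method of Dai and Menoukeu-Pamen solves perpetual optimal stopping problems for bounded jump perturbations of a base process. From a continuous base process, it can reach a Lévy process of infinite activity only by approximation. We study the cost of this approximation, in the worst case over bounded Lipschitz rewards and starting states. We show that a Feller process whose stopping values are close to those of a Lévy process must make at least a fixed fraction as many jumps, at every scale that satisfies an explicit inequality. We also show that, for every Lévy process, the jumps smaller than $r$ can be replaced by a jump diffusion with error $O(r)$. Now let jumps of size about $r$ arrive at a rate of order $r^{-\beta}$, with $0<\beta<2$. Minimised over all continuous base processes and positive bounded perturbations, kept fixed along the iteration, the number of steps needed for accuracy $\varepsilon$ has order $\varepsilon^{-\gamma}\log(1/\varepsilon)$ in three cases. We have $\gamma=\beta/(3-\beta)$ if the Gaussian part is nondegenerate, $\gamma=\beta$ if the characteristic exponent has order $\beta$, and $\gamma=\beta/(2-\beta)$ for real processes of finite variation with nonzero drift. For $\beta=0$, as in the variance gamma model, the order is $\log^2(1/\varepsilon)$.

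Optimal stopping; Iterative optimal stopping; Lévy process; Feller process; Small jumps; Lower bound.

## 1. Introduction

Bayraktar and Xing [1] priced the American put under a jump diffusion by solving a sequence of stopping problems for the diffusion alone. Each problem accounts for one more jump. Regime switching is treated similarly in [2, 3]. Dai and Menoukeu-Pamen [4, Section 4] placed these schemes, and one for semi-Markov processes, in a common framework, where a Feller generator is split into a base generator and a bounded jump operator. They observe in [4, Remark 4.1] that Lévy processes of infinite activity are left out.

One can still apply their method to an approximating process. Their framework leaves much freedom in choosing it: state dependent coefficients, killing, hidden regimes and non-exponential waiting times are all allowed. We ask how much this freedom can achieve.

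More precisely, let $\lambda(\varepsilon)$ be the least jump rate with which a perturbed continuous process reproduces the stopping values of a Lévy process $X$ within $\varepsilon$. Let $n(\varepsilon)$ be the least number of iterations that computes them within $\varepsilon$. Suppose that the jumps of $X$ of size about $r$ have rate of order $r^{-\beta}$ (Assumption 3.1). Theorem 3.1 gives $n(\varepsilon)\asymp\lambda(\varepsilon)\log(1/\varepsilon)$ and the following orders.

| Process | Order of $\lambda(\varepsilon)$ |
|---|---|
| $0<\beta<2$, nondegenerate Gaussian part | $\varepsilon^{-\beta/(3-\beta)}$ |
| $0<\beta<2$, characteristic exponent of order $\beta$ | $\varepsilon^{-\beta}$ |
| $0<\beta<1$, dimension one, no Gaussian part, nonzero drift | $\varepsilon^{-\beta/(2-\beta)}$ |
| $\beta=0$, any drift and Gaussian part | $\log(1/\varepsilon)$ |

The lower bounds come from Theorem 2.1, which applies to arbitrary Feller approximations. The upper bounds come from Theorem 2.2. That theorem replaces the jumps smaller than $r$ with error $O(r)$ for every Lévy process, and with error $O(r^{3-\beta})$ in the first row of the table.

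Replacing small jumps by a Brownian motion was justified in [5]. Dia [6] bounds the effect of deleting them on finite horizon stopping values by $O(r^{1-\beta/2})$, and studies the Brownian replacement through Skorokhod embedding. For Bellman equations with Lipschitz data, the Brownian replacement has error $O(r^{1-\beta/3})$ by [7]. The fourth order consistency estimate of [8, Lemma 3.1] for symmetric measures gives $O(r^{1-\beta/4})$ by the same mollification argument. These two works cover controlled equations more general than ours. The order $r$ is known for the Wasserstein distance at a fixed time in dimension one [9]. Theorem 2.2 reaches it for optimal stopping, in every dimension.

For smooth payoffs at a fixed time, moment matching gives errors smaller than any prescribed power of the jump rate [10]. Our lower bound excludes this for stopping problems with Lipschitz rewards in the first three rows. The inaccuracy of jump diffusion approximations for American options was observed in [11]. We know of no earlier lower bound that holds for all approximations.

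The upper bounds combine Krylov's mollification of supersolutions [12] and moment matching, as in [10], with the smoothing produced by the small jumps themselves. The lower bound is a quantitative relative of the theorem that hitting distributions determine a Markov process up to a time change [13]. Its test function uses the known fact that nonlocal operators have no local minimum principle (see [14] for an extreme form).

All results concern perpetual problems with a positive discount rate. The lower bounds hold in the worst case over Lipschitz rewards and starting states. They do not apply to an approximation tailored to one payoff.

Section 2 formulates the problem and proves the two general theorems. Section 3 applies them to the iterative method and gives examples. Our notation is as follows:

- $\|w\|_{BL}:=\max\{\|w\|_\infty,\operatorname{Lip}w\}$;
- $\mathcal D$ is the set of pairs $(f,g)$ of functions on $\mathbb R^d$ with $\|f\|_{BL}\le1$ and $\|g\|_{BL}\le1$;
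- $\mathcal C_b^\infty$ is the space of smooth functions that are bounded together with all their derivatives;
- $\partial_z:=z\cdot\nabla$;
- $c$ and $C$ are positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2. Problem formulation and Main theorems

Fix $a>0$. Let $X$ be a Lévy process in $\mathbb R^d$ with triplet $(b,\Sigma,\nu)$ and exponent $\psi$, so that $\boldsymbol E^0e^{i\eta\cdot X(t)}=e^{-t\psi(\eta)}$. Its semigroup $\mathcal P_t$, generator $\mathcal A$ and resolvent $\mathcal R=(a-\mathcal A)^{-1}$ act on $\mathcal C_b^\infty$. Such operators commute, even when they belong to different Lévy processes. Put
$$b_r:=b-\int_{r<|z|\le1}z\,\nu(dz).$$
If the jumps have finite variation, then $b_0$ is defined and is the drift. For bounded Lipschitz $f$ and $g$, the value function is
$$V(x):=\sup_\tau\boldsymbol E^x\Big[\int_0^\tau e^{-as}f(X(s))\,ds+e^{-a\tau}g(X(\tau))\Big].\tag{2.1}$$

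Let $Y$ be a Feller process, possibly killed, on a locally compact separable metric space $\mathsf E$. Let $\pi:\mathsf E\to\mathbb R^d$ be continuous. Define $V_Y$ by (2.1) with $\pi(Y)$ in place of $X$. All functions vanish at the cemetery, and $\tau=\infty$ is allowed.

We use the standard facts that $V_Y\ge g\circ\pi$ and that
$$\int_0^te^{-as}f(\pi(Y(s)))\,ds+e^{-at}V_Y(Y(t))\tag{2.2}$$
is a bounded right continuous supermartingale (see [15]). The same facts hold for $V$.

**Definition 2.1.** The pair $(Y,\pi)$ is *$\varepsilon$-accurate* if $\|V_Y-V\circ\pi\|_\infty\le\varepsilon$ for all $(f,g)\in\mathcal D$.

### 2.1. A lower bound on the number of jumps

In this subsection $d=1$ and $(Y,\pi)$ is $\varepsilon$-accurate. We only use $f=0$, and we write $V[g]$ and $V_Y[g]$ for the value functions. By homogeneity,
$$\|V_Y[g]-V[g]\circ\pi\|_\infty\le\varepsilon\|g\|_{BL}.\tag{2.3}$$

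We absorb the discount by killing $Y$ at an independent exponential time of rate $a$. Let $\zeta<\infty$ be the resulting lifetime, and let $\xi:=\pi(Y)$, sent to the cemetery at time $\zeta$. Then $V_Y[g](y)=\sup_\tau\boldsymbol E^yg(\xi(\tau))$.

Fix an integer $M\ge6$ and a smooth $\varphi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. For $0<r\le1$, put $\varphi_j(x):=\varphi(x/r-j)$ and
$$\nu_r:=\nu(5r\le|z|\le Mr),\qquad H_r:=a+\sup_{|\eta|\le1/r}|\psi(\eta)|,$$
$$L_r:=\|\mathcal R\varphi_0\|_{BL},\qquad \Lambda_r:=1+rH_rL_r.$$
Constants in this subsection depend only on $X$, $a$, $M$ and $\varphi$. We write $\tau_U$ for the exit time of $X$ from an open set $U$.

**Lemma 2.1.**

*(i) There is a constant $C_1$ such that $\|(a-\mathcal A)\varphi_j\|_\infty\le C_1H_r$.*

*(ii) If $U$ is an open interval of length $4r$, then $\boldsymbol E^x\int_0^{\tau_U}e^{-at}dt\le32/H_r$ for all $x$.*

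*Proof.* (i) The function $|\psi|^{1/2}$ is subadditive, so $|\psi(\eta/r)|\le(1+|\eta|)^2H_r$. The claim follows by Fourier inversion.

(ii) By subadditivity and $\operatorname{Re}\psi\ge0$, there is $\eta$ with $|\eta|\le1/(2r)$ and $|a+\psi(\eta)|\ge H_r/8$. Let $x_0$ be the centre of $U$, and put
$$w(x):=\operatorname{Re}\frac{e^{i\eta(x-x_0)}}{a+\psi(\eta)}.$$
Then $\|w\|_\infty\le8/H_r$, and $(a-\mathcal A)w(x)=\cos(\eta(x-x_0))\ge1/2$ on $U$. Apply Dynkin's formula. □

The next lemma recovers the exit distributions of $Y$ from its stopping values. In particular, a potential that is harmonic for $X$ on a set is almost harmonic for $Y$ on a slightly smaller set.

**Lemma 2.2.** *Let $2\varepsilon\le r$. Let $O\subset U$ be nonempty open sets with $\operatorname{dist}(O,U^c)\ge r$. Let $u=\mathcal RF$ with $0\le F\in\mathcal C_b^\infty$, and put*
$$\delta:=\sup_x\boldsymbol E^x\int_0^{\tau_U}e^{-at}F(X(t))\,dt,\qquad\sigma:=\inf\{t\ge0;\ \xi(t)\notin O\}.$$
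*Then, for every $y\in\mathsf E$ and every stopping time $\tau\le\sigma$,*
$$-\varepsilon\|u\|_{BL}\le u(\pi(y))-\boldsymbol E^yu(\xi(\tau))\le2\delta+5\varepsilon\|u\|_{BL}.\tag{2.4}$$

*Proof.* Write $L=\|u\|_{BL}$. Since $e^{-at}u(X(t))$ is a nonnegative supermartingale, $V[u]=u$. Hence (2.2) and (2.3) give, for stopping times $\tau_1\le\tau_2$,
$$\boldsymbol E^yu(\xi(\tau_2))\le\boldsymbol E^yV_Y[u](Y(\tau_1))\le\boldsymbol E^yu(\xi(\tau_1))+\varepsilon L.\tag{2.5}$$
Taking $\tau_1=0$ proves the left inequality in (2.4).

For the right inequality, define
$$\Phi(y):=\boldsymbol E^yu(\xi(\sigma)),\qquad\kappa:=\sup_{\mathsf E}\,(u\circ\pi-\Phi)^+<\infty.$$
We test with the reward
$$g:=u-\kappa\big(1-\operatorname{dist}(\cdot,O)/r\big)^+.$$
It satisfies $\|g\|_{BL}\le L+\kappa/r$. It equals $u$ outside $U$, so stopping $X$ at $\tau_U$ gives $V[g]\ge u-\delta$.

We also have $g\circ\pi\le\Phi$. When $\pi(y)\in O$, this follows from the definition of $\kappa$. Otherwise $\sigma=0$ and $\Phi(y)=u(\pi(y))$.

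Given any stopping time $\tau$, let $\tau':=\inf\{t\ge\tau;\ \xi(t)\notin O\}$, so that $\tau'\ge\sigma$. By the strong Markov property and (2.5),
$$\boldsymbol E^yg(\xi(\tau))\le\boldsymbol E^y\Phi(Y(\tau))=\boldsymbol E^yu(\xi(\tau'))\le\Phi(y)+\varepsilon L.$$
Thus $V_Y[g]\le\Phi+\varepsilon L$. Now (2.3) yields
$$u\circ\pi-\delta\le\Phi+2\varepsilon L+\varepsilon\kappa/r.$$
It follows that $\kappa\le\delta+2\varepsilon L+\kappa/2$, and so $\kappa\le2\delta+4\varepsilon L$. Finally, (2.5) gives $\Phi(y)\le\boldsymbol E^yu(\xi(\tau))+\varepsilon L$ for $\tau\le\sigma$. □

We cut the path of $\xi$ into *steps*. Put $\sigma_0:=0$ and, as long as $\sigma_k<\zeta$,
$$\sigma_{k+1}:=\inf\{t\ge\sigma_k;\ \xi(t)\notin(\xi(\sigma_k)-r,\xi(\sigma_k)+r)\}\le\zeta.$$
Let $N$ be the number of indices $k$ with $\sigma_k<\zeta$. We first bound below the probability that a step ends with a jump, and then the number of steps.

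**Lemma 2.3.** *Put $p:=\nu_r/(C_1H_r)$. Then $p\le2M$. Moreover, there is $c_1>0$ with the following property. If $\varepsilon\Lambda_r\le c_1pr$, then from every starting point, with probability at least $p/2$, the first step ends with a jump of $\xi$ of modulus in $[2r,(M+3)r]$.*

*Proof.* By translating the test functions, we may assume $\pi(y)=0$. Let
$$\phi:=\sum_{4\le|j|\le M+1}\varphi_j.$$
This function equals $1$ for $4r\le|x|\le(M+1)r$, and it vanishes outside $G:=\{3r<|x|<(M+2)r\}$. For $|x|\le r$,
$$\mathcal A\phi(x)=\int\phi(x+z)\,\nu(dz)\ge\nu_r.\tag{2.6}$$
Together with Lemma 2.1(i), this gives $p\le2M$. We take $c_1\le1/(4M)$, so that $2\varepsilon\le r$.

Consider
$$w:=-r\phi-pr\varphi_0.$$
Although $w$ has a well of depth $pr$ at the origin, we claim that $(a-\mathcal A)w\ge0$ outside $G$. For $|x|\le r$, this follows from (2.6) and the choice of $p$. At the other points outside $G$, the function $w$ attains its global maximum $0$, so the positive maximum principle applies. On $G$ we have $(a-\mathcal A)w\ge-4MC_1rH_r$.

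To compensate on $G$, put
$$F:=4MC_1rH_r\sum_{3\le|j|\le M+2}\varphi_j,\qquad u:=\mathcal RF.$$
Then $(a-\mathcal A)(u+w)\ge0$ everywhere, and $F=0$ on $(-2r,2r)$. Also $\|u\|_{BL}+\|w\|_{BL}\le C\Lambda_r$.

Use Lemma 2.2 with $O=(-r,r)$ and $U=(-2r,2r)$. Apply its left inequality to $u+w$, and its right inequality to $u$, for which $\delta=0$. Combining the two gives
$$\boldsymbol E^yw(\xi(\sigma_1))\le w(0)+C\varepsilon\Lambda_r=-pr+C\varepsilon\Lambda_r.$$
Since $\varphi_0(\xi(\sigma_1))=0$, we obtain, for $c_1$ small enough,
$$\boldsymbol P^y(\xi(\sigma_1)\in G)\ge\boldsymbol E^y\phi(\xi(\sigma_1))\ge p-C\varepsilon\Lambda_r/r\ge p/2.$$
On this event $|\xi(\sigma_1-)|\le r$, so the jump has the stated size. □

The duration of one step can be much smaller than $\varepsilon$, in which case the discount does not reveal it. We then count steps with potentials of small intervals.

**Lemma 2.4.** *There are $c_2,c>0$ such that $\varepsilon\Lambda_r\le c_2r$ implies $\boldsymbol E^yN\ge cH_r$ for all $y$.*

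*Proof.* Choose $R\ge1$ with $\boldsymbol E^0\int_0^\infty e^{-at}\mathbf 1_{\{|X(t)|\le R\}}dt\ge1/(2a)$. Put $c_2:=\min\{1/2,1/(100aR)\}$. We may assume $\pi(y)=0$ and $\boldsymbol E^yN<\infty$. Then $\sigma_N=\zeta$ almost surely.

Let $u=\mathcal RF$ with $F\in\mathcal C_b^\infty$ and $0\le F\le1$. By Lemmas 2.1(ii) and 2.2, the expected decrease of $u(\xi)$ over one step, given the past, is at most
$$64/H_r+5\varepsilon\|u\|_{BL}.\tag{2.7}$$

*Case I: $rH_r\le1$.* Take $F=1$, so that $u=1/a$. Here $\varepsilon\le r\le1/H_r$. The total decrease of $u(\xi)$ is $1/a$, so summing (2.7) gives
$$1/a\le(64+5/a)\,\boldsymbol E^yN/H_r.$$

*Case II: $rH_r>1$.* Take $u_j:=\mathcal R\varphi_j$. Then $\varepsilon\|u_j\|_{BL}=\varepsilon L_r\le c_2/H_r$. Fix $j$. Call a step *near* if it starts within distance $3r$ of $jr$, and *far* otherwise. Let $N_j$ be the number of near steps.

Group the far steps into maximal runs. There are at most $1+N_j$ runs, and they begin and end at stopping times. Until a run ends, $\xi$ stays in $O=\{|x-jr|>2r\}$. Apply Lemma 2.2 with $U=\{|x-jr|>r\}$, for which $\delta=0$. It shows that the expected decrease of $u_j(\xi)$ over a whole run, given the past, is at most $5c_2/H_r$.

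Summing over near steps and runs, we find
$$u_j(0)\le\frac{64+10c_2}{H_r}\,\boldsymbol E^yN_j+\frac{5c_2}{H_r}.$$
Now sum over $|j|\le R/r+1$. There are at most $5R/r$ such indices, and the corresponding $\varphi_j$ add up to $1$ on $[-R,R]$. Also $\sum_jN_j\le7N$. Hence
$$\frac1{2a}\le\frac{C\,\boldsymbol E^yN}{H_r}+\frac{25Rc_2}{rH_r}\le\frac{C\,\boldsymbol E^yN}{H_r}+\frac1{4a}.\qquad\square$$

We state the conclusion for $Y$ without the additional killing.

**Theorem 2.1.** *Let $X$ be any real Lévy process. There is $c>0$, depending only on $X$, $a$, $M$ and $\varphi$, such that the following holds. If $(Y,\pi)$ is $\varepsilon$-accurate, $0<r\le1$ and*
$$\varepsilon\le c\,\frac{r\,\nu_r}{H_r\Lambda_r},\tag{2.8}$$
*then for every $y\in\mathsf E$,*
$$\boldsymbol E^y\sum_te^{-at}\,\mathbf 1\big\{2r\le|\pi(Y(t))-\pi(Y(t-))|\le(M+3)r\big\}\ge c\,\nu_r.$$
*The sum runs over the times before the lifetime of $Y$.*

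*Proof.* Since $p\le2M$, condition (2.8) with $c$ small implies the hypotheses of Lemmas 2.3 and 2.4. The left side is the expected number of such jumps of the killed process $\xi$. By the strong Markov property, it is at least $(p/2)\,\boldsymbol E^yN\ge c\nu_r$. □

### 2.2. Approximation by a jump diffusion

Now let $d$ be arbitrary. A tilde marks the objects that belong to a second Lévy process $\tilde X$. Put $\ell:=\max\{a^{-1}\operatorname{Lip}f,\operatorname{Lip}g\}$.

**Lemma 2.5.** *Let $\rho$ be a probability density in the Schwartz class, and put $\mu:=\int|x|\rho(x)\,dx$. Suppose that*
$$\|(\tilde{\mathcal A}-\mathcal A)\tilde{\mathcal R}(\rho*h)\|_\infty\le\theta$$
*for every bounded $h$ with $\operatorname{Lip}h\le1$. Then $\tilde V-V\le2\ell(\mu+\theta)$.*

*Proof.* Using the same stopping time from two starting points shows that $\operatorname{Lip}V\le\ell$. So $W:=\rho*V$ belongs to $\mathcal C_b^\infty$ and $\|W-V\|_\infty\le\ell\mu$. By (2.2),
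$$V\ge\int_0^te^{-as}\mathcal P_sf\,ds+e^{-at}\mathcal P_tV.$$
Convolve with $\rho$ and differentiate at $t=0$. This gives $(a-\mathcal A)W\ge\rho*f\ge f-a\ell\mu$. Define
$$W^*:=\tilde{\mathcal R}(a-\mathcal A)W+\ell(\mu+\theta)=W+(\tilde{\mathcal A}-\mathcal A)\tilde{\mathcal R}W+\ell(\mu+\theta).$$
Then $(a-\tilde{\mathcal A})W^*\ge f$ and $g\le V\le W^*\le V+2\ell(\mu+\theta)$. Dynkin's formula for $\tilde X$ gives $\tilde V\le W^*$. □

Fix $0<r\le1$, and let $\nu^1$ be the restriction of $\nu$ to $\{|z|\le r\}$. Write $X=X^0+X^1$, where $X^1$ is the compensated sum of these jumps. Put
$$S:=\int zz^\top\nu^1(dz),\qquad s(r):=\operatorname{tr}S,\qquad\lambda_r:=\int\min\{1,|z|/r\}^3\,\nu(dz).$$

Let $\tilde\nu^1$ be the image of the finite measure $(|z|/r)^3\nu^1(dz)$ under $z\mapsto rz/|z|$. Let $\tilde X^1$ be the centred Lévy process with Lévy measure $\tilde\nu^1$ and Gaussian covariance $\int(1-|z|/r)zz^\top\nu^1(dz)$, independent of $X^0$. Set
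$$\tilde X:=X^0+\tilde X^1.\tag{2.9}$$
This process has jump rate $\lambda_r$.

Both $X^1(1)$ and $\tilde X^1(1)$ have covariance $S$, and the measures $\nu^1$ and $\tilde\nu^1$ have the same third moments. Taylor's formula therefore gives, for $w\in\mathcal C_b^\infty$,
$$\|(\tilde{\mathcal A}-\mathcal A)w\|_\infty\le\min\Big\{C_d\,s(r)\|D^2w\|_\infty,\ \int\|\partial_z^4w\|_\infty\,(\nu^1+\tilde\nu^1)(dz)\Big\}.\tag{2.10}$$
Here and below $C_d$ depends only on $d$.

**Theorem 2.2.** *Let $X$ be any Lévy process in $\mathbb R^d$, and let $f$ and $g$ be bounded and Lipschitz.*

*(i) The process (2.9) satisfies $\|V-\tilde V\|_\infty\le C_d\,\ell r$.*

*(ii) If $\Sigma\ge\sigma_*^2I$ with $\sigma_*>0$, it also satisfies $\|V-\tilde V\|_\infty\le C_d\,\ell r\,s(r)/\sigma_*^2$.*

*(iii) Suppose that $d=1$, that $X$ has finite variation, and that $b_0\ne0$. For small $r$, the choice $\tilde X=X^0$ satisfies $\|V-\tilde V\|_\infty\le C\ell s(r)$, where $C$ depends only on $X$ and $a$.*

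*Proof.* Let $h$ be bounded with $\operatorname{Lip}h\le1$. Each estimate below holds for both processes, so Lemma 2.5 can be applied in both directions.

(i) Fix a radial probability density $\rho_1$ in the Schwartz class whose Fourier transform is supported in the unit ball. Let $\Xi$ be an independent random variable with density $\rho_1$, and let $\rho$ be the density of $r\Xi$. Then $\mu=C_dr$. Choose orthonormal coordinates in which $S=\operatorname{diag}(s_i)$. For $t\ge0$, put
$$\Gamma:=\operatorname{diag}\big((r^2+ts_i)^{-1/2}\big),\qquad Q:=t\,\Gamma S\Gamma,$$
so that $Q+r^2\Gamma^2=I$.

We claim that $\Gamma(X^1(t)+r\Xi)$ has a density whose third derivatives have $L^1$ norm at most $C_d$. Its characteristic function is $e^{-\Psi(\eta)}\hat\rho_1(r\Gamma\eta)$, where $\Psi$ is the exponent of $\Gamma X^1(t)$.

On the support of this function we have $r|\Gamma\eta|\le1$, and hence $|\eta\cdot\Gamma z|\le1$ for $|z|\le r$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, on that support
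$$\operatorname{Re}\Psi(\eta)\ge\tfrac13\,\eta\cdot Q\eta\ge\tfrac13(|\eta|^2-1).$$
The variable $\Gamma X^1(t)$ is centred, has covariance $Q\le I$, and has its Lévy measure in the unit ball. So $|\nabla\Psi(\eta)|\le C_d|\eta|$, and all higher partial derivatives of $\Psi$ are bounded by $C_d$. Also $r\Gamma\le I$. The characteristic function therefore lies in a bounded subset of the Schwartz space that depends only on $d$. This proves the claim. The same argument applies to $\tilde X^1$.

We now put one derivative on $h$ and three on the density of $X^1(t)+r\Xi$. For $|z|\le r$, this gives
$$\|\partial_z^4\mathcal P_t(\rho*h)\|_\infty\le C_d\,r|\Gamma z|^3\le C_d\,r^2\sum_i\frac{z_i^2}{(r^2+ts_i)^{3/2}},$$
and likewise for $\tilde{\mathcal P}_t$. We have $\int z_i^2\,(\nu^1+\tilde\nu^1)(dz)\le2s_i$. By (2.10), we may take
$$\theta=C_d\,r^2\sum_i\int_0^\infty\frac{s_i\,dt}{(r^2+ts_i)^{3/2}}\le C_d\,r.$$

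(ii) Both semigroups contain the heat semigroup with covariance $\sigma_*^2I$ as a factor. Hence, for any $\rho$ and for $k=2,4$,
$$\|D^k\mathcal P_t(\rho*h)\|_\infty\le C_d(\sigma_*^2t)^{-(k-1)/2}.$$
By (2.10), we may take
$$\theta=C_d\,s(r)\int_0^\infty\min\{(\sigma_*^2t)^{-1/2},\,r^2(\sigma_*^2t)^{-3/2}\}\,dt=4C_d\,r\,s(r)/\sigma_*^2.$$
Now let $\mu\to0$.

(iii) Choose $r_0\le1$ with $\int_{|z|\le r_0}|z|\,\nu(dz)\le|b_0|/2$, and let $r\le r_0$. For $F\in\mathcal C_b^\infty$, the function $w=\mathcal RF$ solves
$$b_0w'=aw-F-\int\big(w(\cdot+z)-w\big)\,\nu(dz).$$
The function $\tilde{\mathcal R}F$ solves the same equation with the integrand replaced by $zw'$ for $|z|\le r$. In both cases,
$$\tfrac12|b_0|\,\|w'\|_\infty\le\big(2+2\nu(|z|>r_0)/a\big)\|F\|_\infty.$$
Take $F=(\rho*h)'$. This bounds the second derivatives of $\mathcal R(\rho*h)$ and $\tilde{\mathcal R}(\rho*h)$ by $C$. Since $\|(\tilde{\mathcal A}-\mathcal A)v\|_\infty\le\frac12s(r)\|v''\|_\infty$, we may take $\theta=Cs(r)$. Again let $\mu\to0$. □

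## 3. Application: The cost of the perturbation scheme

We first describe the schemes of [4, Section 4] for which the base process has a continuous position.

**Definition 3.1.** A *scheme* consists of:

- a conservative Feller process $Z$ on $\mathsf E$, with generator $\mathcal A_0$;
- a continuous map $\pi:\mathsf E\to\mathbb R^d$ such that $\pi(Z)$ has continuous paths;
- a bounded continuous rate $q\ge0$ on $\mathsf E$;
- a sub-Markov kernel $\mathcal B$ that preserves both the bounded continuous functions and those vanishing at infinity.

Its *perturbed process* is the Feller process $Y$ with generator $\mathcal A_0+q(\mathcal B-I)$.

Thus $Y$ follows $Z$ until a clock of rate $q$ rings, and then moves or dies according to $\mathcal B$. The state may contain a regime or an age, which $\pi$ forgets. Since $\pi$ need not be onto, Markov chains on grids are included as well.

Put $\Theta_s:=\int_0^s(a+q(Z(l)))\,dl$ and
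$$\mathcal Tw(y):=\sup_\tau\boldsymbol E^y\Big[\int_0^\tau e^{-\Theta_s}(f\circ\pi+q\mathcal Bw)(Z(s))\,ds+e^{-\Theta_\tau}g(\pi(Z(\tau)))\Big].$$
The iteration is
$$v_0:=g\circ\pi,\qquad v_{k+1}:=\mathcal Tv_k.$$
After the time change by $\Theta$, this is the iteration of [4, Proposition 4.2], started as in the examples given there. Dynamic programming at the first ring gives $V_Y=\mathcal TV_Y$ (see [4, Propositions 4.1 and 4.2]).

**Definition 3.2.** Let $\lambda(\varepsilon)$ be the infimum of $\|q\|_\infty$ over the schemes for which $(Y,\pi)$ is $\varepsilon$-accurate. Let $n(\varepsilon)$ be the least $n$ for which some scheme satisfies
$$\|v_n-V\circ\pi\|_\infty\le\varepsilon\quad\text{for all }(f,g)\in\mathcal D.\tag{3.1}$$

The scheme may depend on $X$, $a$ and $\varepsilon$ in any way.

### 3.1. Main results

A large rate on a rarely visited set need not slow the iteration. The relevant quantity is the expected discounted number of rings, which is what Theorem 2.1 controls. Define
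$$\mathcal Kw(y):=\boldsymbol E^y\int_0^\infty e^{-\Theta_s}(q\mathcal Bw)(Z(s))\,ds,\qquad J:=\sum_{k\ge1}\mathcal K^k1.$$
Then $J(y)$ is the expected discounted number of rings that $Y$ survives. Every jump of $\pi(Y)$ occurs at such a ring. Since $\mathcal K1\le\|q\|_\infty/(a+\|q\|_\infty)$, we have
$$\|\mathcal K^n1\|_\infty\le\Big(\frac{\|q\|_\infty}{a+\|q\|_\infty}\Big)^n,\qquad J\le\|q\|_\infty/a.\tag{3.2}$$

**Lemma 3.1.** *Every scheme has the following properties.*

*(i) For $(f,g)\in\mathcal D$, we have $\|V_Y-v_n\|_\infty\le(2+1/a)\|\mathcal K^n1\|_\infty$.*

*(ii) If (3.1) holds, then $\|\mathcal K^n1\|_\infty\le a\varepsilon$ and $(Y,\pi)$ is $(2+2a)\varepsilon$-accurate.*

*(iii) If $J\ge J_0$ on $\mathsf E$ for a constant $J_0>0$, then $\|\mathcal K^n1\|_\infty\ge e^{-n/J_0}$.*

*Proof.* (i) We have $|\mathcal Tu-\mathcal Tw|\le\mathcal K|u-w|$ and $|V_Y-v_0|\le2+1/a$.

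(ii) Take $f=1$ and $g=0$. Then $V=1/a$, $v_0=0$ and
$$v_{k+1}(y)=\boldsymbol E^y\int_0^\infty e^{-\Theta_s}ds+\mathcal Kv_k(y).$$
Since $\int_0^\infty e^{-\Theta_s}d\Theta_s=1$ and $\mathcal B1\le1$, it follows that $1-av_{k+1}\ge\mathcal K(1-av_k)$. Hence $\mathcal K^n1\le1-av_n\le a\varepsilon$. The second assertion now follows from (i).

(iii) We have
$$\mathcal K(1+J)=J\ge\frac{J_0}{1+J_0}(1+J)\ge e^{-1/J_0}(1+J).$$
Iterate this inequality. Then use that $J$ is bounded and that $\mathcal K^n$ has operator norm $\|\mathcal K^n1\|_\infty$. □

We make the following assumption on the small jumps.

**Assumption 3.1.** *There are $\beta\in[0,2)$, $m>1$, a unit vector $e$ and constants $c,C>0$ such that, for all small $r$,*
$$\nu(r<|z|\le2r)\le Cr^{-\beta}\qquad\text{and}\qquad\nu(r\le|e\cdot z|\le mr)\ge cr^{-\beta}.$$

No symmetry, density or moment condition is required.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds with $\beta>0$, and that one of the following cases applies:*

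*(a) $\Sigma$ is invertible, in which case put $\alpha:=2$;*

*(b) $|\psi(\eta e)|=O(|\eta|^\beta)$ as $|\eta|\to\infty$, in which case put $\alpha:=\beta$;*

*(c) $d=1$, $\Sigma=0$, $\beta<1$ and $b_0\ne0$, in which case put $\alpha:=1$.*

*Let $\gamma:=\beta/(1+\alpha-\beta)$. Then, as $\varepsilon\to0$,*
$$\lambda(\varepsilon)\asymp\varepsilon^{-\gamma},\qquad n(\varepsilon)\asymp\varepsilon^{-\gamma}\log(1/\varepsilon).$$
*If instead Assumption 3.1 holds with $\beta=0$, then for any $b$ and $\Sigma$,*
$$\lambda(\varepsilon)\asymp\log(1/\varepsilon),\qquad n(\varepsilon)\asymp\log^2(1/\varepsilon).$$
*The implied constants depend only on $X$ and $a$. All these orders are attained by schemes with constant coefficients on $\mathbb R^d$.*

*Proof.* Write $A(\varepsilon):=\varepsilon^{-\gamma}$ if $\beta>0$, and $A(\varepsilon):=\log(1/\varepsilon)$ if $\beta=0$.

*Upper bounds.* Summing over dyadic shells gives $s(r)\le Cr^{2-\beta}$. It also gives $\lambda_r\le Cr^{-\beta}$ if $\beta>0$, and $\lambda_r\le C\log(2/r)$ if $\beta=0$.

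Theorem 2.2 provides a jump diffusion with rate at most $\lambda_r$. Its error is at most $Cr^{1+\alpha-\beta}$ in cases (a)–(c), and at most $Cr$ if $\beta=0$. It is the perturbed process of a scheme in which $Z$ is a Brownian motion with drift and $\pi$ is the identity.

Choose $r$ so that the error bound equals $\varepsilon/2$. This gives $\lambda(\varepsilon)\le CA(\varepsilon)$. Lemma 3.1(i) and (3.2) then give $n(\varepsilon)\le CA(\varepsilon)\log(1/\varepsilon)$.

*Lower bounds.* We claim that every scheme with an $\varepsilon$-accurate perturbed process satisfies
$$\inf_{\mathsf E}J\ge cA(\varepsilon).\tag{3.3}$$
By (3.2), this gives $\lambda(\varepsilon)\ge cA(\varepsilon)$. If (3.1) holds, then Lemma 3.1(ii) and (iii) give
$$n\ge cA\big((2+2a)\varepsilon\big)\log\frac1{a\varepsilon}.$$
So it remains to prove (3.3).

The projection $e\cdot X$ is a Lévy process in the filtration of $X$. Taking rewards that depend only on $e\cdot x$, we see that $(Y,e\cdot\pi)$ is $\varepsilon$-accurate for $e\cdot X$. We apply Theorem 2.1 to this projection, with $M\ge5m$. Then $\nu_r\ge cr^{-\beta}$ for small $r$.

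Suppose first that $\beta>0$. Splitting the Lévy–Khintchine integral at $|z|=1/|\eta|$ gives, for $|\eta|\ge1$,
$$\psi(\eta e)=\tfrac12\eta^2\,e\cdot\Sigma e-i\eta\,e\cdot b_{1/|\eta|}+O(|\eta|^\beta).\tag{3.4}$$
The jumps with $1/m\le|\eta\,e\cdot z|\le1$ give $\operatorname{Re}\psi(\eta e)\ge c|\eta|^\beta$ for large $|\eta|$. Hence in all three cases
$$|a+\psi(\eta e)|\asymp(1+|\eta|)^\alpha,\qquad H_r\asymp r^{-\alpha}.$$

We next show that $L_r\le Cr^{\alpha-1}$. If $\alpha<2$, Fourier inversion gives
$$L_r\le Cr\int_{\mathbb R}(1+|\eta|)^{1-\alpha}|\hat\varphi(r\eta)|\,d\eta\le Cr^{\alpha-1}.$$
If $\alpha=2$, we compare with the resolvent of the Brownian motion with variance $e\cdot\Sigma e$. Its kernel is bounded and Lipschitz, so it contributes at most $C\int\varphi_0=Cr$ to $L_r$. By (3.4), the symbols of the two resolvents differ by at most $C(1+|\eta|)^{\beta'-4}$, for any fixed $\beta'\in(\max\{1,\beta\},2)$. The difference therefore contributes at most
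$$Cr\int_{\mathbb R}(1+|\eta|)^{\beta'-3}d\eta\le Cr.$$

Thus $\Lambda_r\le C$ in all three cases, and (2.8) holds as soon as $\varepsilon\le cr^{1+\alpha-\beta}$. Taking $r=C\varepsilon^{1/(1+\alpha-\beta)}$ in Theorem 2.1 gives (3.3).

Suppose now that $\beta=0$. Every Lévy process satisfies $H_r\le Cr^{-2}$ and $L_r\le C/r$, and hence $\Lambda_r\le Cr^{-2}$. So there is $r_0>0$ such that $\nu_r\ge c$ and (2.8) hold whenever $C\varepsilon^{1/5}\le r\le r_0$. This range contains at least $c\log(1/\varepsilon)$ of the scales $r=r_0(M+3)^{-k}$. The corresponding intervals $[2r,(M+3)r]$ are disjoint. Adding the conclusions of Theorem 2.1 over these scales gives (3.3). □

**Remark 3.1.** By (3.4), case (b) applies when $\Sigma e=0$ and one of the following holds:

- $\beta>1$;
- $0<\beta<1$ and $e\cdot b_0=0$;
- $\beta=1$ and $e\cdot b_r$ stays bounded as $r\to0$.

For $d=1$, the theorem therefore covers every process satisfying Assumption 3.1, except those with $\Sigma=0$, $\beta=1$ and $b_r$ unbounded. For these, $H_r\le Cr^{-1}\log(2/r)$ and $L_r\le C$. The same proof then gives
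$$c\,\varepsilon^{-1}\log^{-2}(1/\varepsilon)\le\lambda(\varepsilon)\le C\varepsilon^{-1}.$$

### 3.2. Examples

*3.2.1. Stable and tempered stable processes.* The rotationally invariant $\beta$-stable process in $\mathbb R^d$ falls under (b). So does a CGMY process of index $\beta\in(1,2)$ with any drift. For both, $n(\varepsilon)\asymp\varepsilon^{-\beta}\log(1/\varepsilon)$. A CGMY process of index $\beta\in(0,1)$ with nonzero drift falls under (c), and the exponent drops to $\beta/(2-\beta)$.

*3.2.2. Normal inverse Gaussian process.* Near the origin, the Lévy density is $cz^{-2}(1+O(|z|))$. So $\beta=1$ and $b_r$ is bounded, which gives $n(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon)$. Adding an independent Brownian motion lowers this to $\varepsilon^{-1/2}\log(1/\varepsilon)$. An error bound of order $r^{1-\beta/3}$ would give the exponent $3/2$ in both cases.

*3.2.3. Variance gamma process.* Near the origin, the Lévy density is comparable to $1/|z|$. So $\beta=0$ and $n(\varepsilon)\asymp\log^2(1/\varepsilon)$. The best error after $n$ iterations lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$ for large $n$. Even for this model, no scheme retains the geometric convergence of the finite activity case.

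## Conclusion

For the Lévy processes of Theorem 3.1, we have determined up to constants what it costs to extend the perturbation method of [4] to infinite activity. State dependent coefficients, killing, regimes and semi-Markov clocks do not improve on a well chosen jump diffusion with constant coefficients. The reason is that optimal stopping values detect the overshoot of a process from small intervals, and a continuous motion has no overshoot.

The lower bound on $n(\varepsilon)$ concerns a fixed splitting started from the terminal reward. It does not cover splittings that change along the iteration, or perturbations that are not positive. The sharp orders for smooth rewards, or for the American put alone, also remain to be found.
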